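# Whether Semidefinite Programming Beats Linear Programming is Undecidable for Directed Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A $q\times q$ matrix $P$ with entries in $[0,1]$ defines a maximization problem on weighted directed graphs. The vertices are split into $q$ parts of unrestricted sizes, and an edge from part $a$ to part $b$ earns its weight times $P(a,b)$. More generally, each edge may carry its own matrix from a fixed finite set. Let $\alpha_{LP}$ and $\alpha_{SDP}$ be the worst-case ratios of the optimum to the basic linear and semidefinite relaxations. We study when the second ratio is strictly larger.

- **Two parts :** $\alpha_{SDP}\ge \alpha_{LP}+\Omega((1-\alpha_{LP})^2)$ always holds, and the exponent 2 is optimal.
- **Three parts :** there is a set of three matrices with $\alpha_{SDP}=\alpha_{LP}<1$.
- **Many parts :** for one fixed $q$, it is undecidable whether a given rational $q\times q$ matrix has $\alpha_{SDP}>\alpha_{LP}$, even when $\alpha_{LP}$ is a known constant.

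The question is also undecidable for finite sets of 0/1 matrices when $q$ is unbounded. Assuming the Unique Games Conjecture and $NP\not\subseteq BPP$, it follows that one cannot decide whether any polynomial time algorithm improves on the ratio of the linear program.

## 1 Introduction

Let $D$ be a finite set of *labels*. A *language* $\Gamma$ is a finite set of nonzero rational matrices $P:D\times D\to[0,1]$. An *instance* of $\Gamma$ is a loopless directed multigraph $G=(V,E)$ in which every edge $e$ has a matrix $P_e\in\Gamma$ and a positive weight $w_e$, with $\sum_e w_e=1$. The goal is to partition $V$ by a labeling $x:V\to D$ so as to maximize
$$\sum_{e=(u,v)} w_e\,P_e(x_u,x_v).$$
We write $Opt(G)$ for the maximum. Max-Cut, Max-DiCut and Max-$q$-Cut are each given by one matrix. Languages of 0/1 matrices are the usual Max-2CSP problems.

Three techniques of increasing strength apply to all such problems. One can label the vertices without looking at the graph, round a linear program, or round a semidefinite program. Goemans and Williamson [GW95] showed that for Max-Cut the third technique is much stronger than the second. Feige and Langberg [FL01] compared the three techniques on four problems with two parts of prescribed sizes. In each of the four, at least for some sizes, semidefinite programming improved on the ratio known from linear programming. They single this out as the recurring theme of their paper.

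Their argument for Max-Vertex Cover$_k$ and Max-Cut$_k$ suggests a general principle. Rounding the linear program is tight only when its variables are close to $1/2$, and there a random hyperplane does better. One might hope that some such case distinction yields an improvement for every problem with constraints on pairs. Failing that, one might hope for a criterion that identifies the problems for which an improvement exists.

We settle both questions for partitions with unrestricted part sizes. The principle is true for two parts and false for three. Our main result is that no effective criterion exists, even for a single matrix of a fixed size.

### 1.1 Previous work and our results

The ratios $\alpha_{LP}\le\alpha_{SDP}$ are defined in Section 2. Table 1 lists what we prove about them.

| Parts | Language | Is $\alpha_{SDP}>\alpha_{LP}$ when $\alpha_{LP}<1$? | Theorem |
|---|---|---|---|
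| 2 | arbitrary | always | 3.1 |
| 3 | three matrices | not always | 4.1 |
| one fixed $q$ | one rational matrix | undecidable | 5.1(a) |
| unbounded | 0/1 matrices | undecidable | 5.1(c) |

*Table 1: The two basic relaxations compared. Part sizes are unrestricted throughout.*

**The two ratios :** Raghavendra [Rag08] showed that the ratio $\alpha_{SDP}-\varepsilon$ can be achieved for every language, and that under the Unique Games Conjecture the ratio $\alpha_{SDP}+\varepsilon$ is NP-hard. (A proof of the conjecture has been announced [Ope26]. We keep it as an explicit assumption in the one place where we need it.) Raghavendra and Steurer [RS09] showed how to compute the semidefinite integrality gap to any given accuracy. Ghosh and Tulsiani [GT18] showed that gaps for the basic linear program extend to the Sherali–Adams hierarchy.

Two related questions have simple answers. Håstad [Hås08] proved that semidefinite programming beats the uniformly random labeling for every nontrivial binary predicate. Whether the linear program is exact is determined by a decidable algebraic condition [KTZ15].

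**Two and three parts :** For two labels we prove $\alpha_{SDP}-\alpha_{LP}\ge((1-\alpha_{LP})/129)^2$, and show that the exponent cannot be lowered. The inequality combines two known tools, roof duality [HHS84] and the rounding of almost satisfiable 2SAT instances from [CMM09]. For three labels we derive a counterexample from the Kochen–Specker theorem [KS67].

**Many parts :** From a Turing machine we construct a matrix of fixed size whose ratio $\alpha_{LP}$ is a fixed constant. The ratio $\alpha_{SDP}$ is larger exactly when the machine halts from every configuration. Thus $\alpha_{SDP}$ can be approximated to any accuracy, but cannot be compared with a given rational number. A variant proves the same for $\alpha_{LP}$. When semidefinite programming does give an improvement, there is no computable lower bound on its size.

The closest result known to us is that of Larrauri [Lar25], who proved it undecidable whether certain linear and affine relaxations solve a given promise CSP. That work concerns exact satisfiability rather than approximation ratios. Khot, Tulsiani and Worah [KTW14] characterized strong approximation resistance by the existence of measures on which all terms of the objective cancel. Our gap instances use a cancellation of this kind, hidden from the semidefinite program by pairwise independence as in [AM09].

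We also use the encoding of Turing machines by piecewise affine maps [Moo90]. It was combined with Hooper's theorem [Hoo66] in [BBKPT01] to prove undecidability results for dynamical systems. Our passage to a single matrix uses oriented paths in the manner of Feder and Vardi [FV98].

### 1.2 Structure

Section 2 defines the relaxations. Sections 3 and 4 treat two and three parts. Section 5 states the main theorem and gives the construction with several matrices, and Section 6 replaces these by one matrix. The Appendix contains a tight example for two parts, the encoding of Turing machines, and the reduction to 0/1 matrices.

## 2 The relaxations

**The linear relaxation :** A solution consists of a distribution $p_u$ on $D$ for each vertex $u$, and a distribution $\mu_e$ on $D\times D$ with marginals $p_u,p_v$ for each edge $e=(u,v)$. Its value is
$$\sum_e w_e\sum_{a,b}\mu_e(a,b)P_e(a,b).$$
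The maximum value is $LP(G)$. We call $u$ the *tail* of $e$ and $v$ its *head*.

**The semidefinite relaxation :** We require in addition a unit vector $\mathbf 1$ and vectors $\mathbf u_a$, for $u\in V$ and $a\in D$, such that:

1. for each $u$, the vectors $\mathbf u_a$ are pairwise orthogonal, sum to $\mathbf 1$, and satisfy $\|\mathbf u_a\|^2=p_u(a)$;
2. for each edge $e=(u,v)$, we have $\langle \mathbf u_a,\mathbf v_b\rangle=\mu_e(a,b)$.

The maximum value is $SDP(G)$, and $Opt(G)\le SDP(G)\le LP(G)\le1$. For $R\in\{LP,SDP\}$ put
$$\alpha_R(\Gamma)=\inf_G\ Opt(G)/R(G).$$

Applying a map $D\to D'$ to the labels turns a solution of either relaxation into a solution over $D'$. One simply adds the probabilities, and the vectors, of labels with the same image. We call this *merging* labels. We also use the following immediate fact.

**Observation 2.1** *Suppose that $Opt(G)\ge\alpha>0$ for all instances of $\Gamma$. Then $\alpha_R(\Gamma)\ge\alpha$, with equality if and only if some sequence of instances has $R\to1$ and $Opt\to\alpha$.*

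## 3 Two parts

**Theorem 3.1** *Every language with two labels satisfies*
$$\alpha_{SDP}\ \ge\ \alpha_{LP}+\left(\frac{1-\alpha_{LP}}{129}\right)^2 .$$

Proposition A.1 shows that the exponent is optimal. The theorem follows from an inequality that holds for each instance separately.

**Lemma 3.2** *If $D=\{0,1\}$, then $LP(G)-Opt(G)\le16\sqrt{LP(G)-SDP(G)}$.*

**Proof :** By linear programming duality there are functions $\varphi_e,\psi_e:D\to\mathbb R$ and numbers $y_u$, with $\sum_u y_u=LP(G)$, for which the following *slacks* are nonnegative:
$$s_e(a,b)=\varphi_e(a)+\psi_e(b)-P_e(a,b),$$
$$t_u(a)=y_u-\sum_{e\text{ leaving }u}w_e\varphi_e(a)-\sum_{e\text{ entering }u}w_e\psi_e(a).$$
Every solution of the linear relaxation, and in particular every labeling, has value
$$LP(G)-\sum_e w_e\,E_{\mu_e}[s_e]-\sum_u E_{p_u}[t_u].\tag{1}$$

Lower the values of $\varphi_e$, and then of $\psi_e$, until every row and column of $s_e$ contains a zero. This keeps the dual solution feasible. One diagonal of $s_e$ now vanishes, so its entries sum to
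$$|P_e(0,0)+P_e(1,1)-P_e(0,1)-P_e(1,0)|\le2 .$$
Also $\varphi_e(a)=\max_b(P_e(a,b)-\psi_e(b))$, so $|\varphi_e(0)-\varphi_e(1)|\le1$, and likewise for $\psi_e$. By optimality, one of $t_u(0),t_u(1)$ is zero. The other is therefore at most the weighted degree of $u$.

Hence the loss in (1) is a nonnegative combination, with coefficients of total at most 4, of probabilities of events "$x_u=a$ and $x_v=b$" or "$x_u=a$".

**The rounding technique :** Take an optimal semidefinite solution, a number $0<\lambda\le1$, and a standard Gaussian vector $g$. Give $u$ the label 1 if $\langle \mathbf 1/\lambda+g,\ \mathbf u_1-\mathbf u_0\rangle>0$, and the label 0 otherwise.

**Analysis :** Consider one of the events above, and let $\delta$ be its probability in the semidefinite solution. We claim that after rounding its probability is at most $8\delta/\lambda+2\lambda$.

Put $X=\mathbf u_a-\mathbf u_{1-a}$ and $Y=\mathbf v_{1-b}-\mathbf v_b$. For an event on one vertex put $Y=-X$. Both are unit vectors. With $\rho=\|X-Y\|^2/4$ we have $\langle\mathbf 1,Y-X\rangle=2(\rho-2\delta)$. The variables $g_+=\langle g,X+Y\rangle/2$ and $g_-=\langle g,X-Y\rangle/2$ are independent, with variances $1-\rho$ and $\rho$. Up to a null set, the event occurs exactly when
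$$\left|g_++\frac{\langle\mathbf 1,X+Y\rangle}{2\lambda}\right|<g_--\frac{\rho-2\delta}{\lambda}.$$

- Suppose $\rho\le1/2$. The density of $g_+$ is below 1, so the probability is at most twice the expected positive part of the right hand side. Since $\max(g_--c,0)\le g_-^2/(4c)$ for $c>0$, this is at most $4\delta/\lambda+\lambda/2$. (If $\rho=0$ then $g_-=0$ and the bound is immediate.)
- Suppose $\rho>1/2$ and $\delta\le1/8$. The event implies $g_->1/(4\lambda)$, which has probability at most $2\lambda$ by Markov's inequality.
- Suppose $\delta>1/8$. Then the claim is trivial.

Applying (1) to the semidefinite solution and to the rounded labeling gives $LP-Opt\le 8(LP-SDP)/\lambda+8\lambda$. Take $\lambda=\sqrt{LP-SDP}$, or let $\lambda\to0$ if this is zero. ■

**Proof of Theorem 3.1 :** Scaling a matrix does not change the ratios, so assume that each matrix has largest entry 1. A random labeling then shows that $Opt\ge1/4$, and hence $\alpha=\alpha_{LP}\ge1/4$.

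Let $\alpha_{SDP}-\alpha<\varepsilon\le1$, and take an instance with $Opt\le(\alpha+\varepsilon)SDP$. Since $Opt\ge\alpha\, LP$, we get $LP-SDP\le4\varepsilon$. Lemma 3.2 gives
$$(1-\alpha-\varepsilon)\,SDP\le LP-Opt\le32\sqrt\varepsilon .$$
As $SDP\ge1/4$, it follows that $1-\alpha\le129\sqrt\varepsilon$. ■

## 4 Three parts

**Theorem 4.1** *There is a language of three matrices on three labels with $\alpha_{LP}=\alpha_{SDP}<1$.*

**Proof :** By [KS67], there is a finite family of triples of mutually orthogonal lines in $\mathbb R^3$ such that no set of lines contains exactly one member of every triple. Passing to a component, we may assume that the family is connected as a hypergraph. Let $m$ be nine times the number of triples, and put $\alpha=1-1/m$.

The labels are $\mathbb Z_3$. For $j\in\mathbb Z_3$ define
$$P_j(0,0)=\alpha,\qquad P_j(j,1)=1,\qquad P_j(a,2)=1\ \text{ for }a\ne j,$$
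and let all other entries be 0. The constant labeling 0 has value $\alpha$ on every instance. It therefore suffices to find an instance with $SDP=1$ and $Opt=\alpha$.

The instance has one vertex for each line, and three vertices $c^0,c^1,c^2$ for each triple $c=(\ell_0,\ell_1,\ell_2)$. For all $i,j\in\mathbb Z_3$ there is an edge from $c^i$ to $\ell_{i+j}$, with matrix $P_j$ and weight $1/m$.

Our vectors are $3\times3$ matrices with inner product $\mathrm{tr}(X^TY)/3$, and $\mathbf 1$ is the identity $I$. Let $\Pi_\ell$ be the orthogonal projection on $\ell$. The labels $0,1,2$ of a line $\ell$ get the vectors $0,\Pi_\ell,I-\Pi_\ell$. The label $a$ of $c^i$ gets $\Pi_{\ell_{i+a}}$. This is a solution of value 1.

A labeling in which some edge earns 0 has value at most $\alpha$. Suppose that every edge earns a positive amount. If no line has label 0, then each triple has exactly one line with label 1, which is impossible.

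So some line has label 0. For every triple $c$ that contains it, all of $c^0,c^1,c^2$ have label 0. The edge from $c^i$ to $\ell_i$ then excludes the label 2 at $\ell_i$, and the edge from $c^{i-1}$ excludes the label 1. Thus all lines of $c$ have label 0. By connectivity the labeling is constant, and its value is $\alpha$. ■

## 5 Many parts

A *configuration* of a one-tape Turing machine consists of an arbitrary state and an arbitrary two-way infinite tape, which may hold infinitely many nonblank symbols. The machine is *mortal* if it halts from every configuration. Hooper [Hoo66] proved that mortality is undecidable. By compactness, a mortal machine halts within a number of steps that does not depend on the configuration.

**Theorem 5.1** *There are an integer $q$ and rationals $\alpha_0,\alpha_1\in(0,1)$ such that the following can be computed from any Turing machine $M$.*

*(a) : A $q\times q$ matrix $P$ with $\alpha_{LP}(P)=\alpha_1$, such that $\alpha_{SDP}(P)>\alpha_1$ if and only if $M$ is mortal.*

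*(b) : A $q\times q$ matrix $P'$ with $\alpha_{LP}(P')\ge\alpha_1$, such that the inequality is strict if and only if $M$ is mortal.*

*(c) : Two languages of 0/1 matrices with the properties in (a) and (b) respectively, with $\alpha_0$ in place of $\alpha_1$. Their numbers of labels depend on $M$.*

In (a) and (b), a constant labeling achieves the ratio $\alpha_1$. So both steps, from the trivial algorithm to the linear program and from the linear program to the semidefinite one, give undecidable questions.

**Corollary 5.2** *For rational $q\times q$ matrices $P$, with $q$ as above:*

*(a) : No computable function $F$ with positive rational values satisfies $\alpha_{SDP}(P)-\alpha_{LP}(P)\ge F(P)$ whenever the left hand side is positive.*

*(b) : Assume the Unique Games Conjecture and $NP\not\subseteq BPP$. Then it is undecidable whether there are $\varepsilon>0$ and a randomized polynomial time algorithm with ratio $\alpha_{LP}(P)+\varepsilon$.*

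**Proof :** For (a), suppose that $F$ exists, and compute $P$ from $M$. Search in parallel for a uniform bound on the running time of $M$, and for an instance with rational weights and $Opt/SDP<\alpha_1+F(P)$. Exactly one search succeeds, which decides mortality.

For (b), by [Rag08, RS09] and the assumptions, such an algorithm exists exactly when $\alpha_{SDP}>\alpha_{LP}$. ■

In the proof of Theorem 5.1, the marginal distribution of a vertex stores a configuration of a machine. If the machine is mortal, then a potential function drops along every correct step, and rounding turns this drop into a gain. A step is certified to be correct by certain auxiliary signs having mean zero. If one of these signs is biased, a random hyperplane gains instead. If the machine can run forever, both gains can be made to vanish.

### 5.1 Polytopes and orbits

Let $\Delta$ be the simplex of distributions on $[d]$. A *system* is a finite list of rational polytopes $K_i\subseteq\Delta\times\Delta$ with integer *scores* $c_i$. An *orbit* of length $N$ consists of points $\xi_0,\dots,\xi_N$ and indices $i_1,\dots,i_N$ with $(\xi_{t-1},\xi_t)\in K_{i_t}$ for all $t$. Write $W_t=c_{i_1}+\dots+c_{i_t}$ and $W_0=0$.

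The system *decays* if, for some $N$, every orbit of length $N$ has $W_N<0$. It *persists* if some infinite orbit has $W_t\ge0$ for infinitely many $t$.

**Lemma 5.3** *There is a fixed list of nonempty polytopes with the following property. From a Turing machine $M$ one can compute scores such that the system decays if $M$ is mortal, and persists otherwise.*

The proof is in Appendix B. We fix this system for the rest of the paper.

**Lemma 5.4** *If the system decays, then there is a continuous function $f:\Delta\to[0,\infty)$ with $f(\xi)\ge1+2^{c_i}f(\xi')$ for all $i$ and all $(\xi,\xi')\in K_i$.*

**Proof :** For $\delta>0$ let $\chi_i(\xi,\xi')=\max\big(0,\,1-\mathrm{dist}((\xi,\xi'),K_i)/\delta\big)$. Put $f_0=1$ and
$$f_n(\xi_0)=\max\ \prod_{t=1}^n2^{c_{i_t}}\chi_{i_t}(\xi_{t-1},\xi_t),$$
where the maximum is over all $\xi_1,\dots,\xi_n\in\Delta$ and all indices. Each $f_n$ is continuous.

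Let $N$ be as in the definition of decay. If an index sequence of length $N$ gives a positive product for arbitrarily small $\delta$, then by compactness it is the index sequence of an orbit. There are finitely many index sequences, so for small $\delta$ we have $f_N\le1/2$. Then $\max f_{n+N}\le\frac12\max f_n$, and the series $f=\sum_n f_n$ converges uniformly. On $K_i$ we have $f_{n+1}(\xi)\ge2^{c_i}f_n(\xi')$. Summing over $n$ proves the lemma. ■

Call a distribution on triples $(a,a',x)\in[d]^2\times\{\pm1\}^h$ *fair* if $E[x_l]=0$ for every $l\in[h]$.

**Lemma 5.5** *There are $h\ge1$ and sets $R_i\subseteq[d]^2\times\{\pm1\}^h$ with the following property. A pair $(\xi,\xi')$ lies in $K_i$ if and only if some fair distribution on $R_i$ has $a\sim\xi$ and $a'\sim\xi'$.*

**Proof :** Let $(\xi^k,\xi'^k)$, for $k\in[n]$, be the vertices of $K_i$, and let $N$ be a common denominator of their coordinates. Choose functions $a,a':[n]\times[N]\to[d]$ such that $a(k,t)\sim\xi^k$ and $a'(k,t)\sim\xi'^k$ when $t$ is uniform.

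On $\Omega=[n]\times[N]\times\{\pm1\}$, let $x_0$ be the last coordinate. For all $k,t,t'$, let $x_{k,t,t'}$ equal $-x_0$ at the two points $(k,t,1)$ and $(k,t',-1)$, and equal $x_0$ elsewhere. For a distribution $\nu$ on $\Omega$,
$$E[x_{k,t,t'}]=E[x_0]-2\nu(k,t,1)+2\nu(k,t',-1).$$
So all these signs, including $x_0$, have mean zero if and only if the mass of a point depends only on $k$. The pairs of laws of $a$ and $a'$ under such distributions are exactly the convex combinations of the vertices.

Let $R_i$ be the image of $\Omega$ under $(a,a',x)$. Repeating $x_0$ makes $h$ the same for all $i$. ■

We add one more index $i=0$, with $c_0=0$ and $R_0=\{(1,1,(1,\dots,1))\}$. No distribution on $R_0$ is fair. This index will fix the ratio of the linear program.

### 5.2 The language

Let $r=2+3h$. Every label is a tuple $(a_1,a_2,x,y,z)$ with $r$ coordinates, called *slots*, where each of $x,y,z$ has length $h$. The label set $D$ is the disjoint union of
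$$A=[d]^2\times\{\pm1\}^{3h}\qquad\text{and}\qquad B=\{0,1\}^2\times\{-1,0,1\}^{3h}.$$
The relaxations will use labels from $A$, and the rounding will produce labels from $B$. Let $*\in B$ be the zero tuple.

A *type* is a triple $s=(i,\sigma,o)$, where $i$ is an index, $\sigma=\pm1$ and $o\in\{1,2\}$. Slot $o$ holds the current state and slot $3-o$ the next one. Define
$$A_s=\{(a_1,a_2,x,y,z)\in A:\ (a_o,a_{3-o},x)\in R_i,\ \ y_lz_l=\sigma x_l\text{ for all }l\}.$$
For $b=(b_1,b_2,x,y,z)\in B$ define
$$Q_s(b)=b_o-2^{c_i}\,b_{3-o}+\sigma\sum_{l=1}^hx_ly_lz_l .$$
Let $L=\max_{s,b}|Q_s(b)|$, and put
$$\alpha_0=1-\frac1{4r},\qquad \eta=\frac1{8r(2r+1)L}.$$
The language $\Gamma$ has one matrix for each type $s$ and slot $j$:
$$P_{s,j}(a,b)=\begin{cases}1&\text{if }a\in A_s,\ b\in A\text{ and }a_j=b_j,\\[2pt] \alpha_0+\eta\big(Q_s(a)-2rL\cdot[a_j\ne b_j]\big)&\text{if }a,b\in B,\\[2pt] 0&\text{otherwise.}\end{cases}$$
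Here $[\cdot]$ is 1 if the condition holds and 0 otherwise. The entries on $B\times B$ lie in $[1-\frac3{8r},\,1-\frac1{8r}]$. Since $P_{s,j}(*,*)=\alpha_0$, Observation 2.1 applies.

A second language $\Gamma'$ is defined in the same way, except that $A_s$ is restricted to tuples with $z_l=1$ for all $l$. In both languages, the labels, the types and $\alpha_0$ do not depend on $M$.

### 5.3 Integrality gaps

For indices $i_1,\dots,i_N$ we define an instance of $\Gamma$ or $\Gamma'$, called a *chain*. Let $o_t=1$ for odd $t$ and $o_t=2$ for even $t$. The chain consists of $N$ *blocks*.

- Block $t$ has two tails, of types $(i_t,1,o_t)$ and $(i_t,-1,o_t)$, and one head for each slot.
- The tail of type $s$ has an edge to the head of slot $j$, with matrix $P_{s,j}$.
- Blocks $t$ and $t+1$ share their head of slot $3-o_t=o_{t+1}$. No other vertices are shared.
- The weight of block $t$ is proportional to $2^{W_{t-1}}$, and is divided equally among its $2r$ edges.

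No labeling earns 1 on all edges of a block. Indeed, the two tails would have the same label in $A$, and it would satisfy both $y_1z_1=x_1$ and $y_1z_1=-x_1$.

**Lemma 5.6** *A chain has $Opt\le\alpha_0+\eta\big/\sum_{t=1}^N2^{W_{t-1}}$.*

**Proof :** Suppose that a block contains a label from $A$. Then one of its edges earns 0, either by the remark above or because it joins a label in $A$ to a label in $B$. The average payoff of the block is then at most $1-\frac1{2r}$, which is below every entry on $B\times B$. Replacing all labels from $A$ by $*$ therefore harms no block. So assume that all labels are in $B$.

For block $t$, let $b^t\in B$ be the tuple whose $j$th coordinate is the $j$th coordinate of the head of slot $j$. Consider a tail of type $s$ in this block. If its label is $b^t$, its edges earn $\alpha_0+\eta Q_s(b^t)$ on average. Otherwise one of its $r$ edges pays the penalty, and the average is at most
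$$\alpha_0+\eta(L-2L)\le\alpha_0+\eta Q_s(b^t).$$
When we average over the two tails, the cubic terms cancel. So block $t$ earns on average at most
$$\alpha_0+\eta\,(\beta_{t-1}-2^{c_{i_t}}\beta_t),$$
where $\beta_{t-1}=b^t_{o_t}$ and $\beta_t=b^t_{3-o_t}$. This notation is consistent because of the shared heads. Finally,
$$\sum_{t=1}^N2^{W_{t-1}}(\beta_{t-1}-2^{c_{i_t}}\beta_t)=\beta_0-2^{W_N}\beta_N\le1 .$$
■

**Lemma 5.7** *In each of the following cases there is a sequence of chains with $R=1$ and $Opt\to\alpha_0$.*

*(a) : The language is $\Gamma$ and $R=LP$.*

*(b) : The language is $\Gamma'$, $R=LP$, and the system persists.*

*(c) : The language is $\Gamma$, $R=SDP$, and the system persists.*

**Proof :** In (a) take $i_t=0$ for all $t$. In (b) and (c) take initial segments of an orbit that witnesses persistence. In all cases $\sum_t2^{W_{t-1}}$ diverges, so $Opt\to\alpha_0$ by Lemma 5.6.

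For the head of slot $j$ only the $j$th coordinate matters, and we fix its other coordinates arbitrarily. To obtain $LP=1$, it suffices to give each tail of type $s$ a distribution on $A_s$, so that tails with a common head have the same marginal in its slot.

(a) For the tail with sign $\sigma$, take $a_1=a_2=1$, $x=(1,\dots,1)$, $y$ uniform, and $z=\sigma y$. The marginals of single slots do not depend on $\sigma$ or on the block.

(b) By Lemma 5.5 there is a fair distribution $\nu_t$ on $R_{i_t}$ with marginals $\xi_{t-1},\xi_t$. Draw $(a_{o_t},a_{3-o_t},x)$ from $\nu_t$, and put $y=\sigma x$ and $z=(1,\dots,1)$. By fairness the marginals of single slots do not depend on $\sigma$. Blocks $t$ and $t+1$ both give their shared head the marginal $\xi_t$.

(c) Let $\nu_t^\sigma$ be the following distribution. Draw $(a_{o_t},a_{3-o_t},x)$ from $\nu_t$, draw $y$ uniformly and independently, and put $z_l=\sigma x_ly_l$.

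Every pair of slots has the same law under $\nu_t^+$ and $\nu_t^-$. To see this, it is enough to check that $z_l$ is uniform and independent of any one other slot. For a slot other than $y_l$, this follows from the randomness of $y_l$. For $y_l$ itself, it holds because $x_l$ has mean zero and is independent of $y_l$.

Consecutive distributions $\nu_t^+$ agree on their shared slot. They can therefore be joined, as a Markov chain, into one finite probability space $\Omega$. For every head, and every tail with $\sigma=1$, let $\mathbf u_a\in L^2(\Omega)$ be the indicator of the event that its label is $a$. Let $\mathbf 1$ be the constant function.

Now consider the tail of block $t$ with $\sigma=-1$. Map the indicator in $L^2(\nu_t^-)$ of each event "slot $j$ has value $c$" to the corresponding vector of the head of slot $j$. This map preserves inner products, because the laws of pairs agree. After enlarging the ambient space, it extends to a linear isometry defined on all of $L^2(\nu_t^-)$, which takes the constant function to $\mathbf 1$. Give the tail the images of the indicators of single tuples. All constraints hold, and every edge has value 1. ■

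### 5.4 An approximation algorithm based on semidefinite programming

**Lemma 5.8** *If the system decays, then $\alpha_{SDP}(\Gamma)>\alpha_0$.*

**Proof :** Let $f$ be the function of Lemma 5.4. Let $\gamma>0$ be a small constant, fixed below, with $\gamma f\le1$.

**Algorithm $A_{SDP}$ :**

1. Solve the semidefinite relaxation, and merge all labels of $B$ into one arbitrary label of $A$.
2. Choose independently $T_1$ uniform in $[0,1]$, $T_2$ uniform in $[-1,1]$, and a standard Gaussian vector $g$. All vertices share these choices.
3. Give each vertex $u$ a label in $B$, slot by slot.
   - For $j=1,2$, let $\xi$ be the law of slot $j$ under $p_u$. The slot gets 1 if $T_1<\gamma f(\xi)$, and 0 otherwise.
   - A slot $j$ of $x$ gets the sign of $E_{p_u}[a_j]-T_2$.
   - A slot $j$ of $y$ or $z$ gets the sign of $\langle g,\mathbf u^j\rangle$, where $\mathbf u^j=\sum_{a\in A}a_j\mathbf u_a$.
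4. Return the better of this labeling and the constant labeling $*$.

**Analysis :** The $\mathbf u^j$ are unit vectors with $\langle\mathbf u^j,\mathbf u^k\rangle=E_{p_u}[a_ja_k]$. Let $s=(i,\sigma,o)$. By the hyperplane formula of [GW95], the expected value of $Q_s$ on the label of $u$ is $\gamma F_s(p_u)+H_s(p_u)$, where
$$F_s(p)=f(\xi)-2^{c_i}f(\xi'),\qquad H_s(p)=\frac{2\sigma}{\pi}\sum_lE_p[x_l]\,\arcsin E_p[y_lz_l].$$
Here $\xi,\xi'$ are the laws of slots $o$ and $3-o$ under $p$. Both functions are continuous in $p$.

Suppose that $p$ is supported on $A_s$. Then $E_p[y_lz_l]=\sigma E_p[x_l]$, and so
$$H_s(p)=\frac2\pi\sum_lE_p[x_l]\arcsin E_p[x_l]\ \ge\ 0 .$$
Equality holds only if the law of $(a_o,a_{3-o},x)$ is fair. In that case $i\neq0$ and $(\xi,\xi')\in K_i$ by Lemma 5.5, so $F_s(p)\ge1$.

Hence $H_s$ is bounded away from zero on the compact set of distributions on $A_s$ that have $F_s\le0$. We can therefore fix $\gamma$ so small that $\gamma F_s+H_s>0$ on all distributions on $A_s$, for every $s$. By compactness these functions have a positive lower bound.

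For an edge $e=(u,v)$ with matrix $P_{s,j}$, let $\varepsilon_e$ be the probability under $\mu_e$, after step 1, that the payoff is not 1. Entries other than 1 are at most $1-\frac1{8r}$, and the merging does not affect pairs of labels that earn 1. So
$$\sum_ew_e\varepsilon_e\le8r\,(1-SDP(G)).\tag{2}$$
We have $p_u(A_s)\ge1-\varepsilon_e$, and under $\mu_e$ the two labels differ in slot $j$ with probability at most $\varepsilon_e$.

The probability that the rounded labels of $u$ and $v$ differ in slot $j$ tends to zero with $\varepsilon_e$, uniformly over all solutions. For $j=1,2$ this follows from the uniform continuity of $f$. For a slot of $x$ the probability is at most $\varepsilon_e$. For a slot of $y$ or $z$ it is at most $\arccos(1-2\varepsilon_e)/\pi$.

The expected payoff of $e$ is
$$\alpha_0+\eta\Big(\gamma F_s(p_u)+H_s(p_u)-2rL\Pr[\text{the labels differ in slot }j]\Big).$$
By uniform continuity there are constants $\kappa,\varepsilon_0>0$, depending only on $\Gamma$, such that this is at least $\alpha_0+2\kappa$ whenever $\varepsilon_e\le\varepsilon_0$. By (2), the remaining edges have total weight at most $8r(1-SDP(G))/\varepsilon_0$.

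So there is a constant $\varepsilon>0$ such that the expected value is at least $\alpha_0+\kappa$ whenever $SDP(G)\ge1-\varepsilon$. If $SDP(G)<1-\varepsilon$, the constant labeling has ratio above $\alpha_0/(1-\varepsilon)$. Thus
$$\alpha_{SDP}(\Gamma)\ge\min\left(\alpha_0+\kappa,\ \frac{\alpha_0}{1-\varepsilon}\right)>\alpha_0 .$$
■

### 5.5 An approximation algorithm based on linear programming

**Lemma 5.9** *If the system decays, then $\alpha_{LP}(\Gamma')>\alpha_0$.*

**Proof :** Run the algorithm above on an optimal solution of the linear relaxation, with one change. In place of $g$ choose an independent $T_3$, uniform in $[-1,1]$. A slot $j$ of $y$ gets the sign of $E_{p_u}[a_j]-T_3$, and every slot of $z$ gets 1.

The function $H_s$ becomes $\sigma\sum_lE_p[x_l]E_p[y_l]$. In $\Gamma'$ the tuples of $A_s$ satisfy $y_l=\sigma x_l$, so on distributions on $A_s$ it equals $\sum_lE_p[x_l]^2$. It is again nonnegative, and vanishes only in the fair case. The labels of $u$ and $v$ differ in a slot $j$ of $y$ or $z$ with probability at most $\varepsilon_e$. The rest of the analysis is unchanged. ■

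Lemmas 5.3 and 5.7–5.9 show that $\Gamma$ and $\Gamma'$ have the properties in Theorem 5.1(a) and (b), with $\alpha_0$ in place of $\alpha_1$. Lemma C.1 then gives part (c). It remains to pass to a single matrix.

## 6 A single matrix

With only one matrix, the type of a tail and the slot of a head must be determined by the graph. In a chain we enforce them by attaching paths. An arbitrary instance need not contain such paths, so a solution of the relaxation may mix several types at one vertex. We design the matrix so that any such mixing yields a gain.

**Lemma 6.1** *From $\Lambda\in\{\Gamma,\Gamma'\}$ one can compute a matrix $\hat P$ with a diagonal entry $\alpha_1\in(0,1)$, where $\alpha_1$ and the size of $\hat P$ depend on neither $M$ nor $\Lambda$. For $R\in\{LP,SDP\}$:*

*(a) : If $\Lambda$ has chains with $R=1$ and $Opt\to\alpha_0$, then $\alpha_R(\hat P)=\alpha_1$.*

*(b) : If $\alpha_R(\Lambda)>\alpha_0$, then $\alpha_R(\hat P)>\alpha_1$.*

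**Proof :** We first define an auxiliary directed graph $T$.

**The skeleton :** The vertices of $T$ lie on levels, and every edge goes up by one level. Level 0 consists of the types and level 1 of the slots. There is a *main* edge $(s,j)$ from every type to every slot.

Number the types from 1, and likewise the slots, and let $\ell$ exceed both counts by at least 2. Attach to the $k$th slot a path of $\ell+2$ edges which, read from the slot, goes up $k+1$ times, down once, and up $\ell-k$ times. Attach to the $k$th type the mirror image of this path, going down. We call these edges *path* edges. Each path meets its starting level only at its start, and its extreme level only at its end.

Order the vertices of $T$ by level, then by the number of their type or slot, then by position on their path. Call edges $(\tau,\upsilon)$ and $(\tau',\upsilon')$ *crossing* if $\tau<\tau'$ and $\upsilon>\upsilon'$. Two vertices of one path on the same level are at least two positions apart. It follows that only main edges can cross, and then $(\tau,\upsilon')$ and $(\tau',\upsilon)$ are edges too.

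Given distributions on the vertices of $T$, *quantile rounding* picks one uniform number in $[0,1]$ and replaces each distribution by its quantile at that number. We need the following property.

> (Q) Suppose that a distribution on pairs gives mass at least $1-\varepsilon$ to edges of $T$. Then quantile rounding of its two marginals gives an edge with probability at least $1-2|T|\varepsilon$, where $|T|$ is the number of vertices.

For $\varepsilon=0$, consider the distributions on edges that have the given marginals, and take one that maximizes the expected product of the ranks of the two ends. Its support has no crossing pair, since uncrossing would increase this quantity. So it is the quantile coupling. For general $\varepsilon$, condition on being an edge. This moves each cumulative distribution function by at most $\varepsilon$, and so changes each rounded end with probability at most $|T|\varepsilon$.

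**The matrix :** Put
$$m=2r+(r+2)(\ell+2),\qquad \alpha_1=1-\frac1{2m},\qquad\theta=\frac1{4m}.$$
There are three kinds of labels: one label $\circ$, the *pairs* $(\tau,a)$, and the *triples* $(\tau,\tau',a)$. Here $\tau,\tau'$ are vertices of $T$ and $a\in D$. The nonzero entries of $\hat P$ are as follows.

- $\hat P(\circ,\circ)=\alpha_1$.
- $\hat P((\tau,a),(\upsilon,b))=1$ if $(\tau,\upsilon)$ is a path edge, or is a main edge $(s,j)$ with $P_{s,j}(a,b)=1$.
- If $(\tau,\upsilon)$ and $(\tau',\upsilon')$ are both edges of $T$, then
$$\hat P((\tau,\tau',a),(\upsilon,\upsilon',b))=\begin{cases}\alpha_1+\theta&\text{if they are different edges,}\\ \alpha_1&\text{if they are the same path edge,}\\ \alpha_1+\theta\,(P_{s,j}(a,b)-\alpha_0)&\text{if they are the same main edge }(s,j).\end{cases}$$

The label $\circ$ shows that Observation 2.1 applies with $\alpha_1$.

**Proof of (a) :** Extend each block of a chain by attaching to each of its $r+2$ vertices a new copy of the path of its type or slot. An extended block has $m$ edges, and we divide the weight of the block equally among them.

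The natural map is the only homomorphism from an extended block to $T$. Indeed, the block is connected and spans all levels, so a homomorphism preserves levels. An attached path then maps into a single path of $T$, with both ends going to the corresponding ends. The two paths have the same length, so this map is an isomorphism. The position of the reversed edge identifies the type or slot.

Take a solution of value 1 for the chain. Pair the labels of every vertex with its natural image in $T$, and use the fixed label $*$ of $D$ on the new vertices. This is a solution of value 1 for the extended chain.

Now take any labeling of the extended chain. Define a labeling $x$ of the original chain by $x_u=a$ if $u$ has a label $(\tau,\tau',a)$, and $x_u=*$ otherwise. Let $\mathrm{val}_t(x)$ be the average payoff of $x$ on block $t$. We claim that the average payoff of extended block $t$ is at most
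$$\alpha_1+\theta\,\frac{2r}m\,(\mathrm{val}_t(x)-\alpha_0).$$
If some edge earns 0, the average is at most $1-1/m\le\alpha_1-\theta$, and the claim holds. Otherwise all labels in the block are of one kind.

- If all are $\circ$, then $\mathrm{val}_t(x)=\alpha_0$ and equality holds.
- If all are triples, then both maps to $T$ are the natural one, and equality holds.
- If all are pairs, then the map to $T$ is the natural one, and we obtain a labeling that earns 1 on the whole original block. This is impossible.

Averaging over the blocks shows that the optimum of the extended chains tends to $\alpha_1$.

**Proof of (b) :** Suppose that some sequence of instances of $\hat P$ has $R\to1$ and $Opt\to\alpha_1$. In optimal solutions, the average mass that the $\mu_e$ give to entries equal to 1 tends to 1. Such entries involve only pairs. After merging all other labels into one pair, we may assume that only pairs occur. Let $\bar p_u$ be the law of the $T$-coordinate of $u$.

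Let $\tau$ and $\tau'$ be two independent quantile roundings of the distributions $\bar p_u$. By (Q), both map all but $o(1)$ of the expected edge weight to edges of $T$. Hence the labeling $(\tau_u,\tau'_u,*)$ has expected value at least
$$\alpha_1+\theta\sum_{e=(u,v)}w_e\Pr[(\tau_u,\tau_v)\ne(\tau'_u,\tau'_v)]-o(1).$$
The sum therefore tends to zero. Let $\bar\tau_u$ be a most likely value of $\bar p_u$. Since $\Pr[\tau_u\ne\tau'_u]\ge1-\bar p_u(\bar\tau_u)$, we get
$$\sum_{e=(u,v)}w_e\big(2-\bar p_u(\bar\tau_u)-\bar p_v(\bar\tau_v)\big)\to0 .\tag{3}$$
In particular, $\bar\tau$ maps all but $o(1)$ of the weight to edges of $T$.

Let $\omega$ be the weight that $\bar\tau$ maps to main edges. The labeling $(\bar\tau_u,*)$ has value at least $1-\omega-o(1)$, so $\omega\ge1-\alpha_1-o(1)$.

Form an instance of $\Lambda$ from these edges. An edge mapped to $(s,j)$ gets the matrix $P_{s,j}$, and all weights are divided by $\omega$. By (3), keeping only the $D$-coordinates of the labels gives a solution of value $1-o(1)$ for this instance. So it has a labeling $x$ of value at least $\alpha_R(\Lambda)-o(1)$. The labeling $(\bar\tau_u,\bar\tau_u,x_u)$ of the original instance then has value at least
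$$\alpha_1+\theta\,(1-\alpha_1)\,(\alpha_R(\Lambda)-\alpha_0)-o(1).$$
This contradicts $Opt\to\alpha_1$. ■

**Proof of Theorem 5.1(a),(b) :** Compute the scores of Lemma 5.3. Let $P$ and $P'$ be the matrices that Lemma 6.1 gives for $\Gamma$ and $\Gamma'$. By Lemma 5.7(a), $\alpha_{LP}(P)=\alpha_1$.

If $M$ is mortal, Lemmas 5.8 and 5.9 give $\alpha_{SDP}(P)>\alpha_1$ and $\alpha_{LP}(P')>\alpha_1$. Otherwise Lemma 5.7(b),(c) gives $\alpha_{SDP}(P)=\alpha_{LP}(P')=\alpha_1$. ■

## 7 Summary and concluding remarks

For two parts of unrestricted sizes, the advantage of semidefinite over linear programming follows from a general inequality. For many parts, no algorithm recognizes the problems that have such an advantage, although the ratio $\alpha_{SDP}$ of each problem can be computed to any accuracy.

We have not tried to make $q$ small, and we do not know whether the question is decidable for three parts. The proof for a single matrix depends on the directions of the edges, so it leaves open the case of one symmetric matrix. Our trivial algorithm is not the uniformly random labeling, so we make no claim about the decidability of approximation resistance.

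Prescribed part sizes, as in [FL01], require a separate treatment even for two parts. Their example of three disjoint cliques for Max-Uncut$_{n/2}$ has a gap although both relaxations attain the total edge weight. Thus Lemma 3.2 does not carry over to those relaxations. It remains open whether the worst-case ratios are always strictly separated there when the linear program has a gap.

# Appendix

## A Integrality gaps for two parts

**Proposition A.1** *For arbitrarily small $\eta>0$ there is a language with two labels for which both $\alpha_{LP}$ and $\alpha_{SDP}$ equal $1-\eta+O(\eta^2)$.*

**Proof :** Let $m\ge2$ and $\eta=1/(3m)$. With rows and columns indexed by $0,1$, take
$$P_1=\begin{pmatrix}1&0\\0&1-2\eta\end{pmatrix},\qquad P_2=\begin{pmatrix}0&1\\1&1-\eta\end{pmatrix}.$$

For two labels, the linear relaxation has an optimal solution with all $p_u(1)\in\{0,\frac12,1\}$ [HHS84]. With probability $\frac12+\eta$ give every vertex the label 1. Otherwise give the label 0 exactly to the vertices with $p_u(1)=0$.

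An edge with matrix $P_2$ has fractional value 0 if both ends have $p(1)=0$, and otherwise it always earns at least $1-\eta$. For an edge with matrix $P_1$ the cases are as follows.

| Values of $p(1)$ at the ends | Fractional value at most | Expected payoff |
|---|---|---|
| $0,\ 0$ | $1$ | $1-\eta-2\eta^2$ |
| $0,\ \frac12$ | $\frac12$ | $\frac12(1-4\eta^2)$ |
| $0,\ 1$ | $0$ | $\frac12(1-4\eta^2)$ |
| both at least $\frac12$ | $1-\eta$ | $1-2\eta$ |

Hence $\alpha_{LP}\ge1-\eta-2\eta^2$.

For the upper bound take a cycle of length $2m$. Its edges have matrix $P_1$ and weight $1/(4m)$. Join each pair of opposite vertices by an edge with matrix $P_2$ and weight $1/(2m)$. The constant labelings have values $1/2$ and $1-3\eta/2$. Every other labeling loses two edges of the cycle, of total weight $3\eta/2$. So $Opt=1-3\eta/2$.

Place unit vectors $\bar u$ on a regular $2m$-gon in a plane orthogonal to $\mathbf 1$, and put $\mathbf u_1=(\mathbf 1+\bar u)/2$ and $\mathbf u_0=(\mathbf 1-\bar u)/2$. This solution has value
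$$\tfrac12+\tfrac12(1-\eta)\cos^2\tfrac{\pi}{2m}=1-\tfrac\eta2-O(\eta^2).$$
Thus $\alpha_{SDP}\le1-\eta+O(\eta^2)$. ■

## B Turing machines

**Proof of Lemma 5.3 :** A *stack machine* has finitely many control states and finitely many stacks, each holding an infinite binary word. An instruction applies in one control state, performs one operation, and passes to a specified control state. The operations are:

- push a given bit;
- pop a given bit, which is possible only if that bit is on top;
- clear a stack to the word $000\ldots$;
- copy one stack to another.

A *run* is a sequence of applicable instructions, started from any control state and any stack contents.

**From stack machines to polytopes :** Encode a word $b_1b_2\ldots$ by the number $\sum_t2b_t3^{-t}\in[0,1]$. Pushing $b$ is the map $x\mapsto(x+2b)/3$, whose image is $I_0=[0,\frac13]$ or $I_1=[\frac23,1]$. Popping $b$ is the inverse map, defined on $I_b$. Clearing and copying are affine as well. Encode the control state by one more coordinate, which takes distinct rational values.

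Each instruction is now an affine map on a box, and its graph is a nonempty rational polytope. A rational affine embedding of the cube into a simplex gives the polytopes $K_i$, one for each instruction.

Every run gives an orbit with the same sequence of instructions. For the converse, decode $x\in[0,1]$ as follows. If $x\in I_b$, its word is $b$ followed by the word of $3x-2b$. If $x$ lies in neither interval, its word is $000\ldots$. This decoding commutes with each of the four operations on its domain. So every orbit gives a run with the same sequence of instructions.

**A fixed machine :** Take an effective enumeration $M_1,M_2,\dots$ of all Turing machines, in which $M_n$ has at most $n$ states and $n$ symbols. Three *data* stacks represent a configuration of $M_n$. Two of them hold the halves of the tape in blocks of $n$ bits, and the top $n$ bits of the third hold the state. A block stands for its number of ones, modulo the number of symbols or states. Thus all stack contents represent configurations, and all configurations are represented.

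Our machine also has a stack $\Pi$ that no instruction changes, and work stacks including $X,Y,Z$. It repeats the following *round*.

1. Clear the work stacks, and copy $\Pi$ to $X$.
2. Pop $X$. If the bit is 0, go to step 3. If it is 1, push 1 on $Z$, copy $Z$ to $Y$, pop $Y$ until a 0 has been popped, and repeat step 2.
3. Now $Z$ holds in unary the number $n$ of leading ones of $\Pi$. Perform one step of $M_n$ on the data stacks. Stop if $n=0$ or if $M_n$ has no move.

Step 3 can be carried out by a fixed program, since stack machines simulate Turing machines. It inspects only $O(n)$ bits of the data stacks. Hence a round has at most $H(n)$ instructions, for a computable function $H$.

**The scores :** Let $M=M_m$ and $H=H(m)$. The score of an instruction is $-1$ plus its *bonus*. Three instructions have nonzero bonuses.

| Instruction | Bonus |
|---|---|
| the first instruction of step 1 | $H(1-2m^2)$ |
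| popping 1 from $X$ in step 2 | $H(4m+2)$ |
| popping 1 from $Y$ in step 2 | $-4H$ |

In a complete round with parameter $n$, these are executed $1$, $n$ and $n(n+1)/2$ times. The total bonus of the round is therefore
$$H\big(1-2(n-m)^2\big).$$

Suppose that $M$ is not mortal. Start at step 1, with $m$ leading ones in $\Pi$ and a configuration from which $M$ never halts. Every round has bonus $H$ and length at most $H$, so its score is nonnegative. The system persists.

Suppose that $M$ is mortal, and makes at most $N_0$ steps from any configuration. Cut an arbitrary finite run before each execution of the first instruction of step 1. This gives complete rounds and at most two further pieces.

All complete rounds have the same parameter $n$, since $\Pi$ never changes. If $n\ne m$, their bonuses are negative. If $n=m$, there are at most $N_0$ of them. So together they have bonus at most $HN_0$.

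Consider one of the further pieces, and suppose that it pops 1 from $X$ in step 2 exactly $j$ times. Between the $k$th and the $(k+1)$st of these pops, at least $k$ ones are popped from $Y$, whatever the initial contents of $Z$ were. Since $1-2m^2<0$, the bonus of the piece is at most
$$H\big((4m+2)j-2j(j-1)\big),$$
which is bounded above independently of $j$.

So there is a constant $C$ such that every run of length $N$ has score at most $C-N$. The system decays. ■

## C Matrices with entries 0 and 1

**Lemma C.1** *From $\Lambda\in\{\Gamma,\Gamma'\}$ one can compute a language $\tilde\Lambda$ of 0/1 matrices such that, for $R\in\{LP,SDP\}$, we have $\alpha_R(\tilde\Lambda)\ge\alpha_0$, with equality if and only if $\alpha_R(\Lambda)=\alpha_0$.*

**Proof :** Let $N$ be a common denominator of all entries of $\Lambda$. A new label is a pair $(a,\pi)$, where $a\in D$ and $\pi$ assigns a permutation $\pi_P$ of $[N]$ to every $P\in\Lambda$. For $P\in\Lambda$ and $k\in[N]$, the language $\tilde\Lambda$ contains the matrix
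$$P^k\big((a,\pi),(b,\pi')\big)=\big[\,\pi_P(k)\le N\cdot P(a,b)\,\big].$$

From an instance $\tilde G$ of $\tilde\Lambda$ we get an instance $G$ of $\Lambda$ by forgetting the superscripts. Choosing the permutations at random shows that $Opt(\tilde G)\ge Opt(G)\ge\alpha_0$.

Conversely, take an instance of $\Lambda$, and split each edge with matrix $P$ into $N$ edges of equal weight, with matrices $P^1,\dots,P^N$. The optimum is unchanged. The value of $R$ does not decrease, as one sees by fixing the permutations. Hence
$$\alpha_0\le\alpha_R(\tilde\Lambda)\le\alpha_R(\Lambda).$$

It remains to show that $\alpha_R(\tilde\Lambda)=\alpha_0$ implies $\alpha_R(\Lambda)=\alpha_0$. Take a sequence of instances $\tilde G$ with $R\to1$ and $Opt\to\alpha_0$. Group the edges according to their tail $u$ and their underlying matrix $P$. Call a group *skewed* if some $k\in[N]$ carries less than a $\frac1{2N}$ fraction of its weight.

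Give every vertex the first coordinate $*$. In each group, let $\pi_P$ list the values of $k$ by decreasing weight. The group then earns the weight of its $\alpha_0N$ heaviest values, which is at least an $\alpha_0$ fraction. In a skewed group the fraction is at least
$$\frac{\alpha_0N}{N-1}\left(1-\frac1{2N}\right)=\alpha_0\,\frac{2N-1}{2N-2}>\alpha_0 .$$
Since $Opt\to\alpha_0$, the total weight of the skewed groups tends to zero.

If the tail of a group has a label $(b,\pi)$ with $b\in B$, then the edges with $\pi_P(k)=N$ earn 0, because all entries in row $b$ of $P$ are below 1. So in a group that is not skewed, a solution of the relaxation loses at least a fraction $\frac1{2N}\Pr_{p_u}[\text{the first coordinate lies in }B]$ of the weight. Since $R\to1$, in optimal solutions this probability tends to zero on average over the edges.

If the first coordinate of the tail is $a\in A$, then row $a$ of $P$ has only entries 0 and 1, and $P^k$ gives the same payoff as $P$. Forgetting the permutations therefore yields solutions for the instances $G$ whose values tend to 1. Since $\alpha_0\le Opt(G)\le Opt(\tilde G)\to\alpha_0$, we conclude that $\alpha_R(\Lambda)=\alpha_0$. ■
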